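# SELF-CORRECTING GEOMETRY IN THE LINEAR WEDGE TRUST REGION METHOD: A POLYNOMIAL BOUND FOR EXACT STEPS AND AN EXPONENTIAL LOWER BOUND FOR INEXACT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wedge method of Marazzi and Nocedal evaluates the objective only at trial points, each kept at a fixed angle from the degenerate positions. Its interpolation sets can nevertheless be exponentially ill conditioned in the dimension \(n\). We study the version with linear interpolation, with a standard test on the model gradient added to the radius update. Suppose that the objective is bounded below with a Lipschitz gradient, and that function values and subproblem solutions are exact. We prove that a gradient of norm at most \(\epsilon\) is reached in \(O(n^{16}\epsilon^{-2})\) evaluations, without geometry steps, criticality steps or any test of poisedness. If the steps need only attain a fixed fraction \(\theta<1\) of the optimal model decrease, the same method can need \(e^{cn}\epsilon^{-2}\) evaluations, however close \(\theta\) is to one. For \(\theta\ge1/2\), an explicit self-correcting rule restores a polynomial bound.

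## 1. Introduction

We consider the problem
\[
\min_{x\in\mathbb R^n} f(x),\qquad n\ge2, \tag{1}
\]
where \(f\) is smooth and only its values can be computed. The cost of a method is the number of evaluations made before an iterate satisfies \(\|\nabla f(x)\|\le\epsilon\).

Interpolation-based trust region methods usually spend extra evaluations on keeping their sample points well poised [4, 11]. Fasano, Morales and Nocedal [5] observed good performance when this work is omitted. Scheinberg and Toint [12] showed that omitting it can destroy convergence. They also found that failed trial points improve the geometry under a suitable exchange rule, so that the extra evaluations can be confined to a criticality step.

Complexity bounds for methods with geometry steps were given by Garmanjani, Júdice and Vicente [6]. Chaudhry and Scheinberg [2] removed the criticality step and proved an \(O(n^2\epsilon^{-2})\) bound with linear interpolation. Chaudhry, Scheinberg and Sun [3] extended that analysis to Powell's handling of the geometry. All these bounds rest on a mechanism that makes the model fully linear.

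Marazzi and Nocedal [9, 10] proposed a different remedy. They discard the farthest point and constrain the step to lie outside a wedge around the degenerate positions. Zhang, Sun, Sampaio and Yuan [14] combined this constraint with a self-correcting exchange rule for quadratic models. Their convergence argument keeps the criticality step and draws no benefit from the wedge. This leaves two questions. Is the wedge by itself enough for an efficient method? When does a self-correcting rule add anything to it? We know of no complexity bound for the wedge method. We have not been able to consult the thesis [9], and we claim no priority for asymptotic convergence.

We answer both questions for linear interpolation, at the level of polynomial versus exponential dependence on \(n\). Our one addition to the method of [10] is the test \(\|g_k\|\ge\mu\Delta_k\) of [1] in the radius update, which costs no evaluations. We assume exact arithmetic and an objective that is bounded below and has a Lipschitz gradient.

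* With exact solutions of the wedge subproblem, \(O(n^{16}\epsilon^{-2})\) evaluations suffice (Theorem 3.6). This holds although the radius is reduced regardless of the geometry, which can be exponentially bad (Example 2.3).
* For every \(\theta<1\), steps that attain the fraction \(\theta\) of the optimal decrease can force \(e^{cn}\epsilon^{-2}\) evaluations for all large \(n\) (Theorem 4.2). In the usual trust region theory, such inexactness costs only a constant factor.
* For \(\theta\ge1/2\), a self-correcting choice of the discarded point, with the radius held during corrections, gives \(O(n^3\epsilon^{-2})\) plus a term for the initial geometry (Proposition 4.4).

The first two statements are the main results. The third follows from a standard volume argument and shows that combining the two mechanisms, as [14] proposed, can bring an exponential gain. The exponent 16 is not optimized and is much larger than the exponents known for methods with geometry steps. We do not treat quadratic interpolation.

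Section 2 states the algorithm and identifies a self-correcting process hidden in its exact steps. Section 3 proves the polynomial bound. Section 4 treats inexact steps, and Section 5 concludes.

## 2. The Wedge Trust Region Method and Its Self-Correcting Geometry

### 2.1. Interpolation models

Let \(\mathcal Y\) be a poised set, that is, a set of \(n+1\) affinely independent points. One of them is the iterate \(x\), and the others are called *satellites*. Let \(m(x+s)=f(x)+g^Ts\) interpolate \(f\) on \(\mathcal Y\), and let \(l_y\), \(y\in\mathcal Y\), be the Lagrange polynomials. Norms are Euclidean or spectral.

Choose a satellite \(y^{\rm out}\), and let \(b\) be a unit normal of the hyperplane through the other \(n\) points. The wedge subproblem is
\[
\min_s\ g^Ts\qquad\text{s.t.}\quad \|s\|\le\Delta,\quad |b^Ts|\ge\gamma\|s\|. \tag{2}
\]
If \(g=0\), we take \(s=\Delta b\). The solution has a closed form [10], which we record as follows.

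**Lemma 2.1.** *Let \(s\) solve (2), put \(u=s/\Delta\), and orient \(b\) so that \(b^Tu>0\). Then \(\|u\|=1\), \(b^Tu\ge\gamma\), and*
\[
u=-ag+\nu b,\qquad a\ge0,\qquad 0\le\nu\le b^Tu. \tag{3}
\]
*If \(g=0\), we may take \(a=0\). Otherwise \(\sqrt{1-\gamma^2}\le a\|g\|\le1\) and \(-g^Tu\ge\sqrt{1-\gamma^2}\,\|g\|\).*

*Proof.* Let \(g\ne0\). The feasible cone contains a descent direction, so \(\|u\|=1\). Reflection in \(b^\perp\) shows that \(g=p-\beta b\) with \(p\perp b\) and \(\beta\ge0\). If \(\beta\ge\gamma\|g\|\), then \(u=-g/\|g\|\).

Otherwise, the best decrease over unit vectors with \(b^Tu=h\) is \(\sqrt{1-h^2}\,\|p\|+h\beta\), which decreases on \([\gamma,1]\). Thus \(u=-\sqrt{1-\gamma^2}\,p/\|p\|+\gamma b\), so that \(a=\sqrt{1-\gamma^2}/\|p\|\le1/\|g\|\) and \(\nu=\gamma-a\beta\in(0,\gamma]\). In both cases \(-g^Tu\ge a\|g\|^2\). ∎

### 2.2. The algorithm

**Algorithm 2.1. The linear wedge trust region method.**

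**Step 0. Initialization.** Choose \(\gamma,\eta\in(0,1/2]\), \(\mu>0\) and \(\Delta_0>0\). Choose a poised set \(\mathcal Y_0\ni x_0\) whose satellites satisfy \(f(y)\ge f(x_0)\) and \(\|y-x_0\|\ge\Delta_0\). Set \(k=0\).

**Step 1. Replaced point.** Let \(y_k^{\rm out}\) be a point of \(\mathcal Y_k\) farthest from \(x_k\), and put \(R_k=\|y_k^{\rm out}-x_k\|\).

**Step 2. Trial point.** Solve (2) for \(s_k\), and evaluate \(f\) at \(x_k^+=x_k+s_k\).

**Step 3. Radius.** The iteration is *successful* if
\[
\|g_k\|\ge\mu\Delta_k\quad\text{and}\quad f(x_k)-f(x_k^+)\ge-\eta g_k^Ts_k .
\]
Set \(\Delta_{k+1}=2\Delta_k\) if it is successful, and \(\Delta_{k+1}=\Delta_k/2\) if not.

**Step 4. Iterate and interpolation set.** If \(f(x_k^+)<f(x_k)\), the step is *accepted* and \(x_{k+1}=x_k^+\). Otherwise \(x_{k+1}=x_k\). If the step is accepted or \(\Delta_k\le R_k\), make an *exchange*: replace \(y_k^{\rm out}\) by \(x_k^+\). Otherwise keep the set. Increase \(k\) and go to Step 1.

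Every \(\mathcal Y_k\) is poised, \(x_k\) has the least value in it, and successful steps are accepted. We write \(u_k,a_k,\nu_k,b_k\) for the quantities in Lemma 2.1, and put \(d_k=(f(x_k^+)-f(x_k))/\Delta_k\).

When a point becomes a satellite, we give it a permanent *parent*:

* an initial satellite has parent \(x_0\);
* a rejected trial point \(x_k^+\) has parent \(x_k\);
* if step \(k\) is accepted, \(x_k\) has parent \(x_{k+1}\).

The value of a satellite is at least that of its parent. The segment between them is called an *edge*.

**Lemma 2.2.**

*(a) The edges form a spanning tree of \(\mathcal Y_k\), and \(y_k^{\rm out}\) has no child in \(\mathcal Y_k\). An exchange therefore deletes one edge and adds \([x_k,x_k^+]\), and \(b_k\) is orthogonal to the retained edges.*

*(b) While a point stays in the set, its distance from the iterate does not decrease.*

*(c) The edge of an accepted step can be deleted only when it is the oldest edge. Hence all edges of \(\mathcal Y_k\) have been deleted after \(n\) further accepted steps.*

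*Proof.* For \(y\in\mathcal Y_k\setminus\{y_k^{\rm out}\}\), equation (3) and interpolation give
\[
\|y-x_k^+\|^2=\|y-x_k\|^2+\Delta_k^2+2a_k\Delta_k\bigl(f(y)-f(x_k)\bigr).
\]
This proves (b). Suppose inductively that each satellite has its parent in \(\mathcal Y_k\) and is strictly farther from \(x_k\) than that parent. Then \(y_k^{\rm out}\) has no child, and the identity preserves the property when the iterate moves. This proves (a).

If step \(i\) was accepted, every older edge belongs to a descendant of \(x_i\), and \(x_i\) cannot leave before its descendants. Since there are only \(n\) edges, (c) follows. ∎

Once the initial satellites have left, each edge is an earlier step. Let \(S_k\) be the set of indices of these steps, and let \(U_k\) have the columns \(u_i\), \(i\in S_k\). At an exchange, let \(T_k\subset S_k\) index the retained edges, so that \(S_{k+1}=T_k\cup\{k\}\). Interpolation gives \(g_k^Tu_i=d_i\) for \(i\in S_k\).

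If \(i<j\) belong to the same \(S_k\), then \(i\in T_j\). Hence (3) yields the identity on which our analysis rests:
\[
u_i^Tu_j=-d_i\,a_j\qquad(i<j). \tag{4}
\]
In the terminology of [13], the Gram matrix of the edges is diagonal plus semiseparable.

Each column of \(U_k\) has distance at least \(\gamma\) from the span of the older ones, so \(|\det U_k|\ge\gamma^{n-1}\). The squared singular values sum to \(n\), so any \(n-1\) of them have product at most \((n/(n-1))^{n-1}<4\). Therefore
\[
\|U_k^{-1}\|\le\gamma^{-n}. \tag{5}
\]
As for Kahan's triangular matrices [8], exponential growth does occur.

**Example 2.3.** Take \(f(x)=\max\{0,1-e_1^Tx\}^2\), \(x_0=0\), \(\Delta_0=1\) and the satellites \(-2e_1,e_2,\dots,e_n\). Then \(x_1=e_1\) and \(g_1=-e_1\). While the edge \([0,e_1]\) is retained, (3) gives \(e_1^Tu_k\ge0\), so \(d_k=0\).

The next \(n-1\) exchanges remove the points \(e_2,\dots,e_n\). The steps are orthogonal to the retained \(e_j\), so removing \(e_j\) gives \(b_k=\pm e_j\perp g_k\). The new interpolation condition then gives \(\|g_{k+1}\|=\|g_k\|/\gamma\). At the end \(\|g_k\|=\gamma^{1-n}\) and \(\|U_k^Tg_k\|=1\), so \(\|U_k^{-1}\|\ge\gamma^{1-n}\). Only the sampled values matter here, so \(f\) can be modified to make \(x_1\) nonstationary.

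### 2.3. A hidden self-correcting process

This subsection uses no smoothness of \(f\). We assume that the initial satellites have left, and define
\[
v=\frac{\gamma^4}{600^2\,n},\qquad \kappa=\frac{v}{128\,n},\qquad \lambda_0=\frac{\kappa^3\gamma^2}{16\,n},\qquad r=\frac{1-\kappa}{1+\kappa}.
\]
An exchange is called *degenerate* if the Gram matrix of \(\{u_i:i\in T_k\}\) has an eigenvalue below \(\lambda_0\), and *regular* otherwise. We construct a potential that can barely increase at degenerate exchanges, but cannot stay nearly constant.

For \(I\subset S_k\), let \(\Gamma\) be the Gram matrix of \(\{u_i:i\in I\}\), with least eigenvalue \(\lambda\). Damp it by the entrywise product \(\widetilde\Gamma=\Gamma\circ K\), where \(K=(r^{|i-j|})_{i,j\in I}\). The matrix \(K\) is a principal submatrix of the Toeplitz matrix of the Poisson kernel, whose minimum is \((1-r)/(1+r)=\kappa\). Thus \(K'=(K-\kappa\,\mathrm{Id})/(1-\kappa)\) is positive semidefinite with unit diagonal, and
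\[
\widetilde\Gamma=\bigl(\kappa\,\mathrm{Id}+(1-\kappa)\Gamma\bigr)\circ K'.
\]
For positive semidefinite \(A\) and \(B\), the theorems of Schur and Oppenheim state that \(A\circ B\succeq0\) and \(\det(A\circ B)\ge\det A\prod_iB_{ii}\) [7, Chapter 7]. As \((1-\kappa)^n\ge1/2\), they give
\[
\widetilde\Gamma\succeq\kappa\,\mathrm{Id},\qquad \det\widetilde\Gamma\ge\frac{\kappa}{2\lambda}\det\Gamma. \tag{6}
\]

Take unit vectors \(\chi_i\) in a Hilbert space with \(\langle\chi_i,\chi_j\rangle=r^{|i-j|}\), and put
\[
\tilde u_i=u_i\otimes\chi_i,\qquad \tilde a_i=r^ia_i,\qquad \tilde d_i=r^{-i}d_i.
\]
The vectors \(\tilde u_i\) have Gram matrix \(\widetilde\Gamma\), and (4) holds with tildes. Let \(w_I\) be the vector in their span with \(\langle\tilde u_i,w_I\rangle=\tilde a_i\) for all \(i\in I\). Our potential is
\[
\Phi(I)=\|w_I\|^2=\tilde a^T\widetilde\Gamma^{-1}\tilde a .
\]
If \(I\subset I'\), then \(w_I\) is an orthogonal projection of \(w_{I'}\). Hence
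\[
\Phi(I')-\Phi(I)=\|w_{I'}-w_I\|^2,\qquad 
\max_{i\in I}\tilde a_i^2\le\Phi(I)\le\frac1\kappa\sum_{i\in I}\tilde a_i^2. \tag{7}
\]

**Lemma 2.4.** *If exchange \(k\) is degenerate, then \(\Phi(T_k)>0\) and \(\log\Phi(S_{k+1})-\log\Phi(T_k)\le\kappa\).*

*Proof.* Index all vectors and matrices by \(T_k\). If \(\Phi(T_k)=0\), then \(a=0\) and (4) gives \(\Gamma=\mathrm{Id}\), which contradicts degeneracy.

Put \(\psi=1+d^T\Gamma^{-1}a\) and \(\tilde\psi=1+\tilde d^T\widetilde\Gamma^{-1}\tilde a\). By (4), the matrices \(\Gamma+da^T\) and \(\widetilde\Gamma+\tilde d\tilde a^T\) are triangular with the same diagonal \(1+a_id_i\). Their determinants agree, that is, \(\psi\det\Gamma=\tilde\psi\det\widetilde\Gamma\). By (6),
\[
|\tilde\psi|\le2\lambda|\psi|/\kappa .
\]

Since \(d^T\Gamma^{-1}d\) is the squared norm of a projection of \(g_k\), we have \(|\psi|\le1+\|g_k\|\|a\|/\sqrt\lambda\). Now use \(a_k\|g_k\|\le1\), \(\lambda\le1\), \(r^k\|a\|\le\|\tilde a\|\) and (7) to obtain
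\[
\tilde a_k|\psi|\le\frac{\tilde a_k+\|\tilde a\|}{\sqrt\lambda}\le\sqrt{\frac{2n\,\Phi(S_{k+1})}{\lambda}} .
\]

Testing against \(b_k\otimes\chi_k\) shows that the distance \(h\) from \(\tilde u_k\) to the span of \(\{\tilde u_i:i\in T_k\}\) is at least \(\gamma\). Also, (4) gives \(\tilde a_k-\langle\tilde u_k,w_{T_k}\rangle=\tilde a_k\tilde\psi\). Consequently
\[
\Phi(S_{k+1})-\Phi(T_k)=\frac{\tilde a_k^2\tilde\psi^2}{h^2}
\le\frac{8n\lambda}{\kappa^2\gamma^2}\,\Phi(S_{k+1})\le\frac\kappa2\,\Phi(S_{k+1}).
\]
The result follows from \(-\log(1-\kappa/2)\le\kappa\). ∎

Consecutive iterations produce a *chain* of index sets \(S_k,T_k,S_{k+1},\dots\). Iterations without an exchange contribute nothing to it.

**Lemma 2.5.** *Suppose that a sequence of consecutive iterations contains \(2n\) accepted steps, and that \(\Phi>0\) on its chain. Then the total variation of \(\log\Phi\) along the chain exceeds \(v/2\).*

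*Proof.* Suppose not. Multiply all \(\tilde a_i\) by a positive constant and divide all \(\tilde d_i\) by it, so that \(\Phi=1\) initially. This preserves (4). We drop the tildes. The total variation of \(\Phi\) is then at most \(v\), so \(|\Phi-1|\le v\) throughout.

*Choice of a set.* Call \(i\) exceptional if \(a_i^2>1-\gamma^2/8\). If such an \(i\) lies in a set \(I\) of the chain, the squared sine of the angle between \(u_i\) and \(w_I\) is \(1-a_i^2/\Phi(I)<\gamma^2/4\). The angle between any two of the vectors indexed by \(I\) has sine at least \(\gamma\). So \(I\) contains at most one exceptional index.

If the first set has none, call it \(J\). Otherwise let \(J\) be the set just after that index is deleted. In both cases \(J\) has no exceptional index. By Lemma 2.2(c), all its elements are deleted within the chain.

For \(j\in J\), let \(\pi_j^2\) be the drop in \(\Phi\) when \(j\) is deleted. Put
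\[
z=\sqrt{v/n}=600v/\gamma^2,\qquad \varepsilon_j=2\pi_j+2z,\qquad \omega_j=a_j+d_j .
\]
Since \(\sum_j\pi_j^2\le v\),
\[
\sum_{j\in J}\varepsilon_j^2\le16v,\qquad \sum_{j\in J}\varepsilon_j\le\gamma^2/150. \tag{8}
\]

*An identity.* Let \(I\) be \(J\) or a later set, and write \(w_I=\sum_{l\in I}c_lu_l\). Then \(\sum_lc_la_l=\Phi(I)\). Let \(i\in J\) either belong to \(I\) or be the index whose deletion produced \(I\). In the second case put \(c_i=0\). All indices of \(I\) below \(i\) lie in \(J\). By (4),
\[
\langle u_i,w_I\rangle=c_i-d_i\sum_{l>i}c_la_l-a_i\sum_{l<i}c_ld_l .
\]
Substituting \(d_l=\omega_l-a_l\) gives
\[
c_i(1-a_i^2+a_i\omega_i)-\omega_iA_i=B_i+\langle u_i,w_I\rangle-a_i, \tag{9}
\]
where
\[
A_i=\Phi(I)-\sum_{l<i}c_la_l,\qquad B_i=a_i\Bigl(1-\Phi(I)+\sum_{l<i}c_l\omega_l\Bigr).
\]

*Bounds on the coefficients.* Suppose that \(|\omega_l|\le\varepsilon_l\) and \(|c_l|\le32\varepsilon_l/\gamma^2\) for all \(l\in I\) below \(i\). Then (8) gives
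\[
1/2\le A_i\le3/2,\qquad |B_i|\le v+512v/\gamma^2\le z. \tag{10}
\]
If also \(i\in I\) and \(|\omega_i|\le\varepsilon_i\), then \(\langle u_i,w_I\rangle=a_i\), and the coefficient of \(c_i\) in (9) is at least \(\gamma^2/16\). Hence
\[
|c_i|\le16\gamma^{-2}(3\varepsilon_i/2+z)\le32\varepsilon_i/\gamma^2 .
\]
By induction, the bounds on \(\omega_l\) over an initial segment of \(I\) imply the bounds on \(c_l\) over that segment.

*Conclusion.* We prove \(|\omega_j|\le\varepsilon_j\) for \(j\in J\) in increasing order of \(j\). Take for \(I\) the set just after \(j\) is deleted. By the induction hypothesis, (10) holds with \(i=j\). Moreover \(c_j=0\), and \(|\langle u_j,w_I\rangle-a_j|\le\pi_j\) by (7). So (9) gives \(|\omega_j|\le2(z+\pi_j)=\varepsilon_j\).

Finally take \(I=J\). The bounds on the coefficients give \(\Phi(J)=\sum_lc_la_l\le32/150\), which contradicts \(\Phi(J)\ge1-v\). ∎

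## 3. Global Convergence and Complexity

**Assumptions.**

**A1** The gradient of \(f\) exists and is Lipschitz continuous on \(\mathbb R^n\) with constant \(L>0\).

**A2** The gap \(D=f(x_0)-\inf f\) is finite.

The letter \(C\) denotes absolute constants. By Lemma 2.1,
\[
-g_k^Ts_k\ge0.4\,\|g_k\|\Delta_k, \tag{11}
\]
so a successful iteration lowers \(f\) by at least \(0.4\,\eta\mu\Delta_k^2\).

**Lemma 3.1.** *Suppose that A1 holds.*

*(a) If \(R_k<\Delta_0\), the initial satellites have left, and \(\|g_k-\nabla f(x_k)\|\le\sqrt n\,LR_k\|U_k^{-1}\|\).*

*(b) If \(\|g_k-\nabla f(x_k)\|\le\|\nabla f(x_k)\|/10\) and \((10L+2\mu)\Delta_k\le\|\nabla f(x_k)\|\), any step of length \(\Delta_k\) that satisfies (11) is successful.*

*Proof.* The first claim of (a) follows from Lemma 2.2(b). Every edge lies within \(R_k\) of \(x_k\), so \(|d_i-\nabla f(x_k)^Tu_i|\le LR_k\) for \(i\in S_k\). This gives the error bound.

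In (b), put \(G=\|\nabla f(x_k)\|\). Then \(\|g_k\|\ge0.9G\ge\mu\Delta_k\). The predicted decrease is at least \(0.36\,G\Delta_k\), and it differs from the actual decrease by at most \(0.15\,G\Delta_k\). Since \(\eta\le1/2\), the step is successful. ∎

**Lemma 3.2.** *If \(\Delta_k\le\varrho\) for \(k_0\le k\le k_1\), then \(R_k\le2n\varrho\) for \(k_0+n\le k\le k_1\).*

*Proof.* Call the satellites of \(\mathcal Y_{k_0}\) old. Every other point is joined to the iterate by at most \(n\) edges of length at most \(\varrho\). So whenever \(R_k>n\varrho\), an old satellite is removed. Thus \(R_{k'}\le n\varrho\) for some \(k'\in[k_0,k_0+n]\). By Lemma 2.2(c), the iterate moves fewer than \(n\) more times while an old satellite remains. ∎

Fix \(\epsilon>0\) and define
\[
\Lambda_0=\frac{3}{\gamma\sqrt{\lambda_0}},\qquad 
\Lambda_1=\frac{10\sqrt n\,\Lambda_0}{\gamma},\qquad 
M=\frac{16n^{5/2}\Lambda_1}{\gamma}=Cn^{13/2}\gamma^{-10},
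\]
\[
\delta=\min\Bigl\{\frac{\Delta_0}{4n},\frac{\epsilon}{ML+2\mu}\Bigr\},\qquad 
B=n\log\frac1\gamma+\log\Bigl(2+\frac{L}{\eta\mu}\Bigr).
\]
Let \(k_\epsilon\le\infty\) be the first index with \(\|\nabla f(x_k)\|\le\epsilon\). A *run* is a maximal sequence of consecutive iterations \(k<k_\epsilon\) with \(\Delta_k\le\delta\). Its *core* consists of all but its first \(n\) iterations. In the core, Lemmas 3.1 and 3.2 show that the initial satellites have left and that
\[
\|g_k-\nabla f(x_k)\|\le2n^{3/2}L\delta\,\|U_k^{-1}\|. \tag{12}
\]

We shall show that runs have polynomial length. The exponential bound (5) enters only through its logarithm.

**Lemma 3.3.** *Suppose that A1 holds, and put \(H=n+1+n\log_2(1/\gamma)\). Then \(\Delta_k\ge2^{-H}\delta\) throughout every run.*

*Proof.* A run begins with a radius above \(\delta/2\). Consider a maximal part of it on which \(\Delta_k\le\gamma^n\delta\). This part begins with a radius above \(\gamma^n\delta/2\). After its first \(n\) iterations, Lemmas 3.1(a) and 3.2, together with (5), bound the gradient error by \(2n^{3/2}L\delta\le\epsilon/10\). Its remaining iterations are therefore successful. ∎

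In particular, a run has at most \(H+1\) consecutive successful iterations, and at most \(H+1\) consecutive unsuccessful ones. The next lemma is the self-correcting property of the method.

**Lemma 3.4.** *Suppose that A1 holds. A sequence of consecutive core iterations without a regular exchange has length at most \(Cn^2\gamma^{-4}B\).*

*Proof.* We may assume that the length exceeds \(10H\). Let \(i\) be the first successful iteration of the sequence. Let \(k\) be the last successful one for which \(k+1\) is unsuccessful and in the sequence. The length is at most \(m+3H+4\), where \(m=k-i\). By Lemma 3.3, at least \((m-H)/2\ge n\) of the iterations \(i+1,\dots,k\) are successful.

By Lemma 2.2(c), edge \(i\) is deleted at some iteration \(k'\le k\), no later than the \(n\)th accepted step after \(i\). Every \(j\in S_{k'+1}\) satisfies \(j>i\) and \(i\in S_j\), so \(a_j\le1/\|g_j\|\le1/|d_i|\). Thus (7) and Lemma 2.1 give
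\[
\Phi(S_{k'+1})\le\frac{n\,r^{2i}}{\kappa d_i^2},\qquad 
\Phi(S_{k+1})\ge\frac{r^{2k}}{2\|g_k\|^2}.
\]

Since \(i\) is successful, \(|d_i|\ge0.4\,\eta\mu2^{-H}\delta\). By (5) and (12), gradient errors in the core are at most \(E=2n^{3/2}\gamma^{-n}L\delta\). Since \(k+1\) is unsuccessful, Lemma 3.1(b) gives \(\|\nabla f(x_{k+1})\|<10E\), and so \(\|g_k\|\le11E+L\delta\le12E\). As \(\log(1/r)\le3\kappa\), we obtain
\[
\log\Phi(S_{k'+1})-\log\Phi(S_{k+1})\le6\kappa m+CB. \tag{13}
\]

By Lemma 2.4, \(\Phi\) is positive along the chain between these two sets, and the increases of \(\log\Phi\) sum to at most \(\kappa m\). The chain has at least \((m-H)/(4n)-3/2\) consecutive parts with \(2n\) accepted steps each. By Lemma 2.5, the left side of (13) is therefore at least
\[
\frac v2\Bigl(\frac{m-H}{4n}-\frac32\Bigr)-2\kappa m .
\]
Since \(8\kappa=v/(16n)\), it follows that \(vm/(16n)\le CB\). ∎

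One regular exchange is enough for the rest of the run.

**Lemma 3.5.** *Suppose that A1 holds. After a regular exchange in the core, all remaining iterations of the run are successful.*

*Proof.* Let exchange \(k_*-1\) be regular. For any \(y\), the projection of \(y\) on the span of the retained edges has norm at most \(\|U_{k_*}^Ty\|/\sqrt{\lambda_0}\). The wedge condition then bounds \(|b_{k_*-1}^Ty|\) by \(2\|U_{k_*}^Ty\|/(\gamma\sqrt{\lambda_0})\). Thus \(\|U_{k_*}^{-1}\|\le\Lambda_0\).

We prove by induction that \(\|U_k^{-1}\|\le\Lambda_1\) for all \(k\ge k_*\) in the run. By (12), this makes the gradient error at most \(\gamma\epsilon/(8n)\), which implies success.

Suppose that the bound holds for \(k_*\le j<k\). The radii of these iterations double, so their sum is at most \(2\delta\). With \(g=g_{k-1}\), it follows that
\[
\|g-g_j\|\le\frac{\gamma\epsilon}{4n}+2L\delta\le\frac\gamma n\|g_j\|\qquad(k_*\le j<k). \tag{14}
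\]

For \(j\in S_k\) with \(j\ge k_*\), let \(P_j\) be the orthogonal projector on the span of the older columns of \(U_k\). Both \(g\) and \(g_j\) interpolate on those edges, so \(P_jg=P_jg_j\). Also \(P_jb_j=0\). By (3), Gram–Schmidt orthogonalization takes the form
\[
u_j=-a_jP_jg+h_j\xi_j,\qquad h_j\ge b_j^Tu_j\ge\gamma,
\]
with orthonormal vectors \(\xi_j\). Multiplying (3) by \(\xi_j^T\) and using \(\xi_j^Tb_j=b_j^Tu_j/h_j\) gives
\[
1+\frac{a_j\,\xi_j^Tg_j}{h_j}=\frac{\nu_j\,b_j^Tu_j}{h_j^2}\in[0,1].
\]
Together with (14), this shows that \(|1+a_j\xi_j^Tg/h_j|\le1+1/n\).

Now let \(\|U_k^Ty\|=1\) and put \(z_j=y^TP_jg\). If \(j^+\) denotes the next index of \(S_k\), then
\[
\xi_j^Ty=\frac{u_j^Ty+a_jz_j}{h_j},\qquad 
z_{j^+}=\Bigl(1+\frac{a_j\xi_j^Tg}{h_j}\Bigr)z_j+\frac{(\xi_j^Tg)(u_j^Ty)}{h_j}.
\]
The columns with indices below \(k_*\) are columns of \(U_{k_*}\), so the projection of \(y\) on their span has norm at most \(\Lambda_0\). In particular, the first \(z_j\) is at most \(\Lambda_0\|g\|\) in absolute value. The recursion and the Cauchy–Schwarz inequality give
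\[
|z_j|\le3(\Lambda_0+1/\gamma)\|g\|\le6\Lambda_0\|g\| .
\]
By (14), \(a_j\|g\|\le5/4\), so \(|\xi_j^Ty|\le9\Lambda_0/\gamma\). Hence \(\|y\|\le\Lambda_0+9\sqrt n\,\Lambda_0/\gamma\le\Lambda_1\). ∎

**Theorem 3.6.** *Suppose that A1 and A2 hold. Algorithm 2.1 reaches an iterate with \(\|\nabla f(x_k)\|\le\epsilon\) after \(n+1+k_\epsilon\) evaluations, where*
\[
k_\epsilon\le C\,n^2\gamma^{-4}B\,\Bigl(\frac{D}{\eta\mu\delta^2}+\log\frac{2\Delta_0}{\delta}\Bigr).
\]
*For fixed \(L,D,\Delta_0,\gamma,\eta,\mu\) and \(\epsilon\le1\), this is \(O(n^{16}\epsilon^{-2})\). The bound does not depend on the conditioning of \(\mathcal Y_0\). Moreover, \(\lim_{k\to\infty}\|\nabla f(x_k)\|=0\).*

*Proof.* By Lemmas 3.3–3.5, each run has length at most \(Cn^2\gamma^{-4}B\). Each run is preceded by an iteration with \(\Delta_k>\delta\), so it remains to count these iterations.

There are at most \(10D/(\eta\mu\delta^2)\) successful iterations with \(\Delta_k>\delta/2\). The integer \(\max\{0,\lceil\log_2(\Delta_k/\delta)\rceil\}\) rises only at such iterations, and then by one. It falls by one at each unsuccessful iteration with \(\Delta_k>\delta\). So the number of iterations with \(\Delta_k>\delta\) is at most
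\[
\frac{20D}{\eta\mu\delta^2}+\log_2\frac{2\Delta_0}{\delta}. \tag{15}
\]
This proves the bound.

The count (15) is valid for every small \(\delta>0\), so \(\Delta_k\to0\). Lemmas 3.1(a) and 3.2 and (5) then show that the gradient errors tend to zero. Suppose that \(\|\nabla f(x_k)\|>2\epsilon\) for arbitrarily large \(k\). From such a \(k\) on, iterations are successful as long as the gradient norm exceeds \(\epsilon\). Their radii double, so the iterate moves by at most \(2\sup_{j\ge k}\Delta_j<\epsilon/L\) in total. The gradient norm thus stays above \(\epsilon\) and the radius doubles forever, which is a contradiction. ∎

## 4. Inexact Steps

A *\(\theta\)-step* is a feasible point of (2) that has length \(\Delta\) and attains at least \(\theta\) times the optimal model decrease. A requirement of this kind is used in [14, Lemma 3.1]. We show that \(\theta\)-steps can obey the wedge constraint forever while almost entirely avoiding one direction.

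**Lemma 4.1.** *Let \(\gamma\in(0,1/2]\) and \(\theta\in(0,1)\). There is \(c>0\) such that, for all large \(n\), there exist orthonormal vectors \(z,w\in\mathbb R^n\) and unit vectors \(u_k\), \(k\ge-n\), with the following properties.*

*(a) The matrix \([u_{-n},\dots,u_{-1}]\) has least singular value at least \(\gamma/2\), and \(z^Tu_k\ge3/4\) for all \(k\).*

*(b) For \(k\ge0\), the vector \(u_k\) is a \(\theta\)-step for \(g=-z\), \(\Delta=1\) and \(b\) normal to \(u_{k-n+1},\dots,u_{k-1}\).*

*(c) For \(k\ge0\), \(|w^Tu_k|\le e^{-cn}\).*

*Proof.* Fix a small \(\alpha>0\) and put \(q=\sqrt{1-\alpha^2}\). The constants in \(O(\cdot)\) are absolute, provided that \(n\) is large in terms of \(\alpha\).

*One block.* For large \(P\), define \(\lambda\in\mathbb R^P\) by
\[
\lambda_j=\alpha(-q)^j\quad(0\le j\le P-2),\qquad \lambda_{P-1}=(-q)^{P-1}.
\]
Then \(\sum_{l\ge j}\lambda_l^2=q^{2j}\). Let \(W=\lambda^\perp\) and \(p_j=e_j-\lambda_j\lambda\in W\) for \(0\le j\le P-1\). Note that \(y^Tp_j=y_j\) for \(y\in W\).

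Write \(\lambda_{>j}\) and \(\lambda_{\le j}\) for the truncations of \(\lambda\). The space \(W\) has two orthonormal bases, indexed by \(0\le j\le P-2\):
\[
\xi_j=qe_j-(-1)^j\alpha q^{-j-1}\lambda_{>j},\qquad 
\xi_j'=\text{the normalization of }\ e_{j+1}-\frac{\lambda_{j+1}\lambda_{\le j}}{\|\lambda_{\le j}\|^2}.
\]
Their supports show that
\[
\xi_j\perp p_l\ \ (l<j),\qquad \xi_j^Tp_j=q,\qquad \xi_j'\perp p_l\ \ (l\ge j+2). \tag{16}
\]

Let \(\zeta\) be the projection of \((1,\dots,1)\) on \(W\). The alternating signs of \(\lambda\) give
\[
\|\zeta\|^2=P-O(1),\qquad \zeta^Tp_j=1+O(\alpha),\qquad \zeta^T\xi_j=1+O(\alpha).
\]
Also \(|\zeta^T\xi_j'|\le\sqrt{j+2}\), and \(\zeta^T\xi_j'\to1\) as \(j\to\infty\), uniformly in \(P\). Hence the orthogonal map \(V:\xi_j\mapsto\xi_j'\) satisfies \(\|V\zeta-\zeta\|=O(\alpha)\|\zeta\|\). Composing it with a plane rotation gives an orthogonal map \(Q\) of \(W\) with
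\[
Q\zeta=\zeta,\qquad \|Q-V\|=O(\alpha).
\]

*Alternating blocks.* Take two such systems, of sizes \(P_1=\lfloor(n+1)/2\rfloor\) and \(P_2=n+1-P_1\). Write \(\mathbb R^n\) as the orthogonal sum \(W_1\oplus W_2\oplus\operatorname{span}\{w\}\), where \(\|w\|=1\), and put \(\tau=q^{P_1-1}/\alpha^2\). Block number \(t\ge0\) of either system is the list
\[
Q^tp_0+\tau w,\quad Q^tp_1,\quad\dots,\quad Q^tp_{P-1}.
\]
Let \(v_0,v_1,\dots\) list block 0 of the first system, block 0 of the second, block 1 of the first, and so on. Let \(v_{-n},\dots,v_{-1}\) list the basis \((\xi_j)\) of \(W_1\), then \(w+\zeta_2/\|\zeta_2\|^2\), then the basis \((\xi_j)\) of \(W_2\). With \(\bar\zeta=\zeta_1+\zeta_2\), we have \(\|v_k\|=1+O(\alpha)\) and \(\bar\zeta^Tv_k=1+O(\alpha)\) for all \(k\).

We claim that for each \(k\ge0\) there is a unit vector \(b_k'\), orthogonal to the preceding \(n-1\) vectors, with \(b_k'^Tv_k\ge1-O(\alpha)\). Let \(v_k\) be entry \(j\) of block \(t\).

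Suppose first that \(j\le P-2\). We seek \(b_k'\) in the space \(W\) of this block. If \(t=0\), then \(\xi_j\) works. If \(t\ge1\), then \(Q^{-t}b_k'\) must be orthogonal to \(p_l\) for \(l<j\) and to \(Q^{-1}p_l\) for \(l\ge j+2\). By (16), it suffices that it be orthogonal to \(\xi_l\) for \(l<j\) and to \(Q^{-1}V\xi_l\) for \(l>j\). Together with \(\xi_j\), these vectors form a matrix within \(O(\alpha)\), in spectral norm, of the orthonormal basis \((\xi_l)\). So there is a unit normal \(\xi_j+O(\alpha)\), and (16) gives the claim.

Suppose next that \(j=P-1\). The preceding vectors are the rest of the same block and vectors in the other space \(W_i\). The vector
\[
Q^t(e_{P-1}-\beta\tau e_0)+\beta w,\qquad \beta=\lambda_{P-1}/(\alpha\tau),
\]
is orthogonal to all of them and has inner product 1 with \(v_k\). Since \(|\beta|\le\alpha\), the claim follows. By induction, any \(n\) consecutive vectors \(v_k\) are linearly independent.

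*Stretching.* Choose \(\sigma\in(\gamma,0.6)\) such that \(\sigma'=\sqrt{1-\sigma^2}>\theta\sqrt{1-\gamma^2}\). Put
\[
z=\bar\zeta/\|\bar\zeta\|,\qquad A=\sigma\,\mathrm{Id}+\sigma'\|\bar\zeta\|zz^T,\qquad u_k=Av_k/\|Av_k\|.
\]
Since \(z^Tv_k=O(n^{-1/2})\), we have \(\|Av_k\|=1+O(\alpha)\) and \(z^Tu_k=\sigma'+O(\alpha)\).

The new normal is \(b_k=A^{-1}b_k'/\|A^{-1}b_k'\|\), where
\[
1/2\le b_k'^Tv_k/\|Av_k\|\le\|A^{-1}b_k'\|\le1/\sigma .
\]
Thus \(b_k^Tu_k\ge\sigma-O(\alpha)\) and \(|b_k^Tz|=O(n^{-1/2})\). The optimal decrease in (2) is at most \(\sqrt{1-\gamma^2}+|b_k^Tz|\). For small \(\alpha\), this proves (b).

The first \(n\) vectors \(v_k\) form a nearly orthogonal matrix and \(A\succeq\sigma\,\mathrm{Id}\), which completes (a). Finally, \(|w^Tu_k|\le\tau\) for \(k\ge0\), which gives (c). ∎

**Theorem 4.2.** *Fix \(\gamma,\eta\in(0,1/2]\), \(\mu>0\) and \(\theta\in(0,1)\). There is \(c>0\) such that the following holds for all large \(n\) and all \(\epsilon\in(0,1]\). There exist a function satisfying A1 and A2 with \(L=17\) and \(D\le3\), an initial set allowed by Step 0 with \(\Delta_0=1\), and a choice of \(\theta\)-steps in Step 2 of Algorithm 2.1, such that*
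\[
\|\nabla f(x_k)\|>\epsilon\qquad\text{for all }\ 0\le k\le e^{cn}\epsilon^{-2}.
\]

*Proof.* Use Lemma 4.1 and put \(\tau=e^{-cn}\). Let \(\Delta_*\) be the power of two in \([\epsilon\tau,2\epsilon\tau)\), and put \(m=\mu\Delta_*\). For large \(n\), we have \(\Delta_*\le1/2\) and \(m\le1/4\).

Let \(\Delta_k=1\) for \(-n\le k\le0\). Afterwards, let \(\Delta_k\) halve until it reaches \(\Delta_*\), and then alternate between \(2\Delta_*\) and \(\Delta_*\). Define points by \(x_0=0\) and \(x_{k+1}=x_k+\Delta_ku_k\) for \(k\ge-n\). The numbers \(t_k=z^Tx_k\) have gaps of at least \(3\Delta_k/4\).

Let \(Y\) be the piecewise cubic function with \(Y(t_k)=w^Tx_k\) and \(Y'(t_k)=0\), extended by a constant to the left of \(t_{-n}\). Then \(|Y'|\le2\). On \([t_k,t_{k+1}]\) we have \(|Y''|\le11|w^Tu_k|/\Delta_k\le11/\epsilon\).

Let \(\varphi(t)=-mt\) for \(t\le1/m\). Continue it with \(\varphi''=1\) until its slope is zero, and then by a constant. Define
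\[
f(x)=\varphi(z^Tx)+\epsilon\sin\bigl(w^Tx-Y(z^Tx)\bigr).
\]
Its gradient is Lipschitz continuous with constant \(1+5+11=17\). Also \(f(0)=0\) and \(f\ge-3\). Whenever \(t_k\le1/m\),
\[
f(x_k)=-mz^Tx_k,\qquad \nabla f(x_k)=-mz+\epsilon w .
\]

Start from \(\mathcal Y_0=\{x_{-n},\dots,x_0\}\). The \(u_k\) have positive mutual inner products, by Lemma 4.1(a). So this set is allowed by Step 0, and the oldest point is always the farthest.

As long as \(t_{k+1}\le1/m\), the model gradient is \(-mz\), and \(\Delta_ku_k\) is an accepted \(\theta\)-step whose actual and predicted decreases agree. It is successful exactly when \(\Delta_k\le\Delta_*\). The algorithm therefore generates the prescribed points and radii. Since \(t_k\le2+2k\Delta_*\), this lasts for all \(k\le1/(4m\Delta_*)\), and
\[
\frac1{4m\Delta_*}\ge\frac1{16\mu\tau^2\epsilon^2}. \tag{17}
\]
For large \(n\), the right side is at least \(e^{cn}\epsilon^{-2}\). ∎

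On the same function and from the same initial set, exact steps need only polynomially many evaluations by Theorem 3.6.

**Remark 4.3.** Powers of \(n\) and \(1/\gamma\) are unavoidable in Theorem 3.6. Take \(n\) unit vectors with equal positive mutual inner products, each at distance \(\gamma\) from the span of the others, and repeat them periodically. Let \(z\) be their normalized sum. By symmetry and the formula in the proof of Lemma 2.1, they are exact steps for \(g=-z\). Their Gram matrix acts on vectors with zero sum as a scalar at most \(\gamma^2\). So some unit \(w\perp z\) has \(|w^Tu_k|\le\gamma\sqrt{2/n}\) for all \(k\). With this value of \(\tau\), (17) gives at least \(n/(32\mu\gamma^2\epsilon^2)\) iterations for small \(\epsilon\).

We finally add explicit self-correction. The weighted Lagrange criterion below is of the kind used in [12, 14], and the volume argument is the usual one [4, 12].

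**Algorithm 4.1. The wedge method with explicit self-correction.** Let \(y_k^{\rm out}\) be a satellite that maximizes
\[
\Omega_k(y)=\Delta_k\|\nabla l_y\|\max\{1,\|y-x_k\|/\Delta_k\}^2 .
\]
Take a \(\theta\)-step, and test it for success as in Algorithm 2.1.

* If it is successful, exchange, move to \(x_k^+\), and double the radius.
* Otherwise, if \(\Omega_k(y_k^{\rm out})>2/\gamma\), exchange and keep the iterate and the radius.
* Otherwise, halve the radius and change nothing else.

Put
\[
\Psi_k=-\log_2\frac{|\det[y-x_k]_y|}{\Delta_k^n}+2\sum_y\log_2\max\Bigl\{1,\frac{\|y-x_k\|}{\Delta_k}\Bigr\},
\]
where \(y\) ranges over the satellites.

**Proposition 4.4.** *Suppose that A1 and A2 hold and \(\theta\ge1/2\). Put \(\delta=\min\{\Delta_0,\ \epsilon/(10nL/\gamma+2\mu)\}\). Algorithm 4.1 reaches \(\|\nabla f(x_k)\|\le\epsilon\) within*
\[
\Psi_0+\Bigl(3n+1+\log_2\frac1\gamma\Bigr)\Bigl(\frac{20D}{\eta\mu\delta^2}+\log_2\frac{2\Delta_0}\delta\Bigr)
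\]
*iterations.*

*Proof.* Inequality (11) still holds. When the radius is halved,
\[
\|g_k-\nabla f(x_k)\|\le\frac L2\sum_y\|y-x_k\|^2\|\nabla l_y\|\le nL\Delta_k/\gamma .
\]
By Lemma 3.1(b), a halving before \(k_\epsilon\) therefore requires \(\Delta_k>\delta\). So the radii stay above \(\delta/2\), and (15) bounds the number of radius changes.

Hadamard's inequality gives \(\Psi_k\ge0\). An exchange multiplies the absolute determinant by \(|l_{y^{\rm out}}(x_k^+)|\ge\gamma\Delta_k\|\nabla l_{y^{\rm out}}\|\). It thus lowers \(\Psi\) by at least \(\log_2(\gamma\Omega_k(y_k^{\rm out}))\). This amount is at least 1 when the radius is kept. It is always at least \(\log_2\gamma\), because \(\|\nabla l_y\|\,\|y-x_k\|\ge1\).

Moving the iterate raises \(\Psi\) by at most \(2n\), and changing the radius raises it by at most \(n\). Summing these changes gives the bound. ∎

## 5. Conclusions

With linear interpolation and exact steps, the wedge constraint and a test on the model gradient suffice for polynomial evaluation complexity. The interpolation set may become exponentially ill conditioned, but identity (4) prevents this from holding the radius down for long. If the steps attain only a fixed fraction of the optimal decrease, the worst case is at least exponential, and explicit self-correction removes this loss for fractions of at least one half.

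Three questions remain open: the true exponent of \(n\) for exact steps, which lies between 1 and 16; the effect of rounding errors and noise; and the complexity of the wedge method with quadratic interpolation.
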